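**THE GENERALIZED BANG-BANG PRINCIPLE OF BERGOUNIOUX AND TRÖLTZSCH WITHOUT LAGRANGE MULTIPLIERS**

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study a tracking problem for a semilinear parabolic equation with distributed control, zero initial and boundary data, and box constraints on control and state. We assume that zero is interior to the state box and that the Zowe–Kurcyusz condition holds. For continuous state bounds and no control cost, Bergounioux and Tröltzsch showed that, almost everywhere, some constraint is active or the optimal state equals the target. We prove this by a direct perturbation of the control, without a multiplier. Their theorem on regular multipliers is recovered independently by a single separation.

## 1. INTRODUCTION

A generalized bang-bang principle describes the extent to which an optimal control, or else its state, must lie on the boundary of the constraints. Such results go back to Tröltzsch [11, 12]. Our subject is the one proved by Bergounioux and Tröltzsch [2, Theorem 5.2] for a semilinear parabolic problem with box constraints, under a constraint qualification. We also treat the multiplier rule [2, Theorem 5.1] from which they deduce it.

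The proof in [2] has four stages. The problem is linearized by the theory of Zowe and Kurcyusz [13]. A theorem of Bergounioux and Tiba [1] supplies a multiplier. This multiplier solves the adjoint equation, as a distribution, where the state constraint is inactive, and interior regularity is invoked to give it second derivatives there. Lastly, its derivatives are shown to vanish on its zero set. The multiplier can also be obtained from an adjoint equation with measure data, as in Casas [3] or the recent work [4], but its interior regularity is then still needed.

We dispense with the two abstract theorems, with the multiplier, and with all regularity theory for distributional or measure-data solutions. The main observation is that controls supported in a measurable set $E$ can produce, approximately in $L^2$, any linearized state supported in $E$. The error is uniformly small away from $E$, so a strictly admissible direction absorbs it. If no constraint is active on $E$, we can therefore move the state towards the target there. Optimality forces the two to agree.

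Several ingredients are classical. Deducing a bang-bang property from controllability is an idea from time-optimal control; see Fattorini [5] and Mizel and Seidman [10]. Our approximation lemma combines the duality argument for Runge-type theorems (Lax [8]) with the level-set argument that ends the proof in [2]. What we add is the use of this approximation to handle the state constraint. Apart from textbook analysis, we quote only the linear $L^r$ theory stated in Theorem 2.1, on which [2] also relies.

Section 2 fixes the assumptions, and Section 3 contains two short lemmas on linearization. The multiplier rule is proved in Section 4 and the bang-bang principle in Section 5. These two sections are independent of each other.

## 2. SETTING OF THE PROBLEM

Let $\Omega\subset\mathbb R^n$ be a smooth bounded domain, $T>0$, $Q=\Omega\times\,]0,T[$ and $\Sigma=\partial\Omega\times\,]0,T[$. We write $\langle v,w\rangle=\int_Q vw\,dx\,dt$. The problem is to minimize

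$$(P)\qquad J(y,u)=\frac12\int_Q(y-z_d)^2\,dx\,dt+\frac\alpha2\int_Qu^2\,dx\,dt$$

over the pairs that solve, in the weak sense,

$$y_t+Ay+f(y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=0\ \text{ in }\Omega,\tag{2.1}$$

and belong to $K\times U_{ad}$, where

$$K=\{y\in L^\infty(Q)\mid\varphi\le y\le\psi\text{ a.e.}\},\qquad U_{ad}=\{u\in L^\infty(Q)\mid a\le u\le b\text{ a.e.}\}.$$

The data satisfy $z_d\in L^2(Q)$, $\alpha\ge0$, $f\in\mathcal C^1(\mathbb R)$ and $a,b,\varphi,\psi\in L^\infty(Q)$. The operator is

$$Ay=-\sum_{i,j}\partial_i(a_{ij}\partial_jy)+a_0y,$$

with $a_{ij}\in\mathcal C^2(\bar\Omega)$, $a_0\in L^\infty(\Omega)$ and $\sum a_{ij}\xi_i\xi_j\ge c_o|\xi|^2$ for some $c_o>0$. We assume that, for some $\rho>0$,

$$\varphi+\rho\le0\le\psi-\rho\quad\text{a.e. in }Q.\tag{2.2}$$

Let $\operatorname{Int}K$ be the interior of $K$ in $L^\infty(Q)$. Its elements are the functions of $K$ that keep a positive distance from both bounds. By (2.2),

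$$\theta K\subset\operatorname{Int}K\qquad\text{for }0\le\theta<1.\tag{2.3}$$

Let $W^{2,1,r}(Q)$ be the space of functions with $y,\ \nabla y,\ \nabla^2y,\ y_t\in L^r(Q)$, and put

$$Y_r=\{y\in W^{2,1,r}(Q)\mid y=0\text{ on }\Sigma,\ y(0)=0\}.$$

**Theorem 2.1** ([7], Chapter IV, Theorem 9.1, and Chapter II, Lemma 3.3)**:** *For $c\in L^\infty(Q)$ and $3/2<r<\infty$, the operator $\partial_t+A+c$ is an isomorphism of $Y_r$ onto $L^r(Q)$. If $r>(n+2)/2$, then $Y_r$ is continuously embedded in $\mathcal C(\bar Q)$.*

Reversing time and transposing $(a_{ij})$ gives the same result for the backward adjoint problem. Weak solutions of the linear problem are unique, so a weak solution with zero data and right-hand side in $L^r(Q)$ lies in $Y_r$. In particular, a feasible state lies in every $Y_r$, because $u-f(y)$ is bounded.

From now on, $(\bar y,\bar u)$ is a solution of $(P)$. Local optimality in $L^\infty(Q)^2$ is enough. We set

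$$g=\bar y-z_d,\qquad L=\partial_t+A+f'(\bar y),\qquad S=L^{-1}.$$

Since the spaces $Y_r$ are nested, $Sv$ does not depend on $r$. For bounded $v$, it belongs to all of them.

The Zowe–Kurcyusz condition, which is (5.4) in [2], requires for some $p>(n+2)/2$ that

$$\forall w\in L^p(Q)\quad\exists\lambda>0,\ \exists(y,u)\in(K\cap Y_p)\times U_{ad}:\qquad L(y-\bar y)-(u-\bar u)=\frac w\lambda.\tag{2.4}$$

**Remark 2.1:** This setting contains that of [2, Section 5]. There one also has $n\le3$, $a_0\ge0$, and $f$ monotone and globally Lipschitz with $f(0)=0$. We need none of these, since we start from a given solution.

## 3. LINEARIZATION OF THE PROBLEM

**Definition 3.1:** A pair $(y,u)$ is *strictly admissible* if

$$y\in\operatorname{Int}K,\qquad u\in U_{ad},\qquad y-\bar y=S(u-\bar u).$$

The existence of such a pair is the familiar linearized Slater condition. It follows from (2.4) with one choice of $w$.

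**Lemma 3.1:** *Under (2.2) and (2.4), there is a strictly admissible pair $(\hat y,\hat u)$.*

*Proof.-* Apply (2.4) to $w=L\bar y$ and put $\theta=\lambda/(1+\lambda)$. The equation in (2.4) becomes

$$L(\theta y-\bar y)=\theta(u-\bar u).$$

Take $\hat y=\theta y$ and $\hat u=(1-\theta)\bar u+\theta u$, and use (2.3). ■

**Remark 3.1:** Condition (2.4) is used nowhere else. Both theorems below therefore also hold under the alternative hypothesis (5.5) of [2], namely $\bar v:=f(\bar y)-f'(\bar y)\bar y\in U_{ad}$. In that case $(0,\bar v)$ is strictly admissible.

**Lemma 3.2:** *Every strictly admissible pair $(y,u)$ satisfies*

$$j(y,u):=\langle g,y-\bar y\rangle+\alpha\langle\bar u,u-\bar u\rangle\ge0.$$

*Proof.-* Fix $r>(n+2)/2$. As $Y_r$ is embedded in $\mathcal C(\bar Q)$, the map $z\mapsto z_t+Az+f(z)$ is $\mathcal C^1$ from $Y_r$ to $L^r(Q)$. Its derivative at $\bar y$ is the isomorphism $L$. By the inverse function theorem, for small $s>0$ the control $u_s=\bar u+s(u-\bar u)\in U_{ad}$ has a state

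$$y_s=\bar y+s(y-\bar y)+o(s)=(1-s)\bar y+s\,(y+o(1)),$$

with remainders measured in $\mathcal C(\bar Q)$. Since $y\in\operatorname{Int}K$ and $K$ is convex, $y_s\in K$ for small $s$. Hence $0\le J(y_s,u_s)-J(\bar y,\bar u)=s\,j(y,u)+o(s)$. ■

## 4. OPTIMALITY CONDITIONS

The next statement is [2, Theorem 5.1]. Given Section 3, it follows from the usual separation argument of convex programming (see [9, Chapter 8]).

**Theorem 4.1:** *Assume (2.2) and (2.4). Let $(n+2)/2<r<\infty$ and $r'=r/(r-1)$. Then there is $\bar q\in L^{r'}(Q)$ such that*

$$\langle\bar y-z_d,y-\bar y\rangle+\alpha\langle\bar u,u-\bar u\rangle+\langle\bar q,L(y-\bar y)-(u-\bar u)\rangle\ge0\tag{4.1}$$

*for all $y\in K\cap Y_r$ and $u\in U_{ad}$.*

*Proof.-* Put $e(y,u)=L(y-\bar y)-(u-\bar u)$ and

$$M=\{(s,e(y,u))\mid y\in Y_r\cap\operatorname{Int}K,\ u\in U_{ad},\ s>j(y,u)\}\subset\mathbb R\times L^r(Q).$$

This set is convex. It is open, because $Y_r\cap\operatorname{Int}K$ is open in $Y_r$, $j$ is continuous, and each $e(\cdot,u)$ is a homeomorphism of $Y_r$ onto $L^r(Q)$. By Lemma 3.2, $(0,0)\notin M$. The Hahn–Banach theorem gives $(\mu,\bar q)\in\mathbb R\times L^{r'}(Q)$ with

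$$\mu s+\langle\bar q,w\rangle>0\qquad\text{for all }(s,w)\in M.$$

By Lemma 3.1, $M$ contains a point $(s,0)$ with $s>0$. Thus $\mu>0$, and we normalize $\mu=1$. Letting $s\downarrow j(y,u)$ gives (4.1) for $y\in Y_r\cap\operatorname{Int}K$. For $y\in K\cap Y_r$, apply this to $\theta y$, as (2.3) permits, and let $\theta\uparrow1$. ■

**Remark 4.1:** The test states are the $y\in K$ with zero initial and boundary values and $Ly-u\in L^r(Q)$. The condition $y(0)=0$ is left implicit in the statement in [2], but it is necessary. For example, take $a=b=0$, $f=0$ and $z_d=1$. Then a small positive solution of $Ly=0$, with $y(0)\ne0$, violates (4.1) for every $\bar q$.

## 5. THE GENERALIZED BANG-BANG PRINCIPLE

### 5.1. Controls supported in a measurable set

For measurable $E\subset Q$, we regard elements of $L^2(E)$ and $L^\infty(E)$ as functions on $Q$ that vanish outside $E$.

**Lemma 5.1:** *For every $\xi\in L^2(E)$ there are $v_k\in L^\infty(E)$ such that $Sv_k\to\xi$ in $L^2(Q)$.*

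*Proof.-* It suffices to show that any $\gamma\in L^2(Q)$ orthogonal to $S(L^\infty(E))$ vanishes a.e. on $E$, since it is then orthogonal to $\xi$. Let $\eta\in W^{2,1,2}(Q)$ solve

$$-\eta_t-\sum_{i,j}\partial_j(a_{ij}\partial_i\eta)+(a_0+f'(\bar y))\eta=\gamma,\qquad\eta|_\Sigma=0,\qquad\eta(T)=0.\tag{5.1}$$

Integration by parts gives $\langle\eta,v\rangle=\langle\gamma,Sv\rangle=0$ for all $v\in L^\infty(E)$. So $\eta=0$ a.e. on $E$.

We now use Stampacchia's level-set property: if $z\in L^2(Q)$ has a weak derivative $\partial z\in L^2(Q)$ in one coordinate direction, then $\partial z=0$ a.e. on $\{z=0\}$. To see this, choose a representative of $z$ that is locally absolutely continuous on almost every line in that direction. On such a line the isolated zeros are countable, and at any other zero the derivative is $0$ if it exists. Fubini's theorem gives the property.

Applied to $\eta$, it shows that $\eta_t$ and $\partial_i\eta$ vanish a.e. on $E$. Applied to $\partial_i\eta$, it shows the same for $\partial_j\partial_i\eta$. By (5.1), $\gamma=0$ a.e. on $E$. ■

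The next lemma is a case of the classical local boundedness estimate. We derive it from Theorem 2.1, using a power of a cut-off function as in [6, Theorem 9.20].

**Lemma 5.2:** *Let $E\subset\omega\subset Q$, with $E$ compact and $\omega$ open. There is a constant $C$ such that*

$$\|Sv\|_{L^\infty(Q\setminus\omega)}\le C\,\|Sv\|_{L^2(Q\setminus E)}\qquad\text{for all }v\in L^\infty(E).$$

*Proof.-* Choose $\zeta\in\mathcal C^\infty(\bar Q)$ with $0\le\zeta\le1$, $\zeta=0$ on $E$ and $\zeta=1$ outside $\omega$. Fix an integer $r>(n+2)/2$, so that $r\ge2$. Put

$$h=Sv,\qquad z=\zeta^{2r}h^2,\qquad L_0=\partial_t+A-a_0.$$

We have $z\in Y_r$, because $h\in Y_{2r}$. Below, $C$ denotes constants independent of $v$. Outside $E$ we have $Lh=0$, hence $|L_0h|\le C|h|$. The product rule, ellipticity and Young's inequality give, a.e. in $Q$,

$$\begin{aligned}
L_0z&=2\zeta^{2r}\Big(hL_0h-\sum a_{ij}\partial_ih\,\partial_jh\Big)-2h\sum(a_{ij}+a_{ji})\,\partial_i(\zeta^{2r})\,\partial_jh+h^2L_0(\zeta^{2r})\\
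&\le-2c_o\zeta^{2r}|\nabla h|^2+C\zeta^{2r-1}|h|\,|\nabla h|+C\zeta^{2r-2}h^2\\
&\le C\zeta^{2r-2}h^2=:F.
\end{aligned}$$

Let $Z\in Y_r$ solve $L_0Z=F$. Testing $L_0(z-Z)\le0$ with $(z-Z)^+$ gives $0\le z\le Z$. By Theorem 2.1, and since $z=0$ on $E$,

$$\|z\|_\infty^r\le C\int_QF^r\le C\int_Qz^{r-1}h^2\le C\,\|z\|_\infty^{r-1}\int_{Q\setminus E}h^2.$$

Thus $\|z\|_\infty\le C\int_{Q\setminus E}h^2$. As $z=h^2$ outside $\omega$, the lemma follows. ■

### 5.2. The bang-bang result

We can now prove [2, Theorem 5.2].

**Theorem 5.1:** *Assume (2.2) and (2.4), and let $\alpha=0$ and $\varphi,\psi\in\mathcal C(\bar Q)$. Then, at almost every point of the open set*

$$Q^o=\{(x,t)\in Q\mid\varphi(x,t)<\bar y(x,t)<\psi(x,t)\},$$

*we have $\bar y=z_d$, or $\bar u=a$, or $\bar u=b$.*

*Proof.-* Let $E\subset Q^o$ be a compact set on which $a+\varepsilon\le\bar u\le b-\varepsilon$ for some $\varepsilon>0$. Countably many such sets cover $Q^o\cap\{a<\bar u<b\}$ up to a null set. It is therefore enough to prove that $g=0$ a.e. on $E$.

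Choose an open set $\omega\supset E$ whose closure lies in $Q^o$, and take $(\hat y,\hat u)$ from Lemma 3.1. Fix $m>0$. By Lemma 5.1 there are $v_k\in L^\infty(E)$ with

$$h_k:=Sv_k\longrightarrow-m\,g\,\mathbf 1_E\qquad\text{in }L^2(Q).$$

The limit vanishes outside $E$, so Lemma 5.2 shows that $h_k\to0$ uniformly on $Q\setminus\omega$. Hence, for all large $k$, the function $\hat y+h_k$ lies between $\varphi$ and $\psi$ on $Q\setminus\omega$, at a positive distance from both.

For such a $k$ and $0<\tau<1$, put

$$y=(1-\tau)\bar y+\tau(\hat y+h_k),\qquad u=(1-\tau)\bar u+\tau(\hat u+v_k).$$

Then $y-\bar y=S(u-\bar u)$. If $\tau$ is small enough, depending on $k$, this pair is strictly admissible:

- *The control.* Outside $E$, $u$ is a convex combination of $\bar u$ and $\hat u$. On $E$, $\bar u$ has the margin $\varepsilon$, and $u\to\bar u$ uniformly as $\tau\to0$. So $u\in U_{ad}$.
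- *The state.* Outside $\omega$, $y$ inherits a positive margin from $\hat y+h_k$. On $\bar\omega$, $\bar y$ has a positive margin by continuity, and $y\to\bar y$ uniformly as $\tau\to0$. So $y\in\operatorname{Int}K$.

Lemma 3.2 gives, after division by $\tau$, $\langle g,\hat y-\bar y+h_k\rangle\ge0$. Letting $k\to\infty$, we obtain

$$m\int_Eg^2\,dx\,dt\le\langle g,\hat y-\bar y\rangle.$$

The right-hand side does not depend on $m$, which is arbitrary. Hence $g=0$ a.e. on $E$. ■

## 6. CONCLUSION

Under the assumptions of Theorem 5.1, the bang-bang principle follows from one strictly admissible pair and an approximation property of the linearized equation. The only adjoint equation that occurs, (5.1), has square-integrable data and holds in all of $Q$. The argument uses the fact that the control acts where the state is observed, so it does not apply as it stands to boundary or initial controls.

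## REFERENCES

[1] **M. Bergounioux and D. Tiba**, *General optimality conditions for constrained convex control problems*, SIAM Journal on Control and Optimization, Vol 34, pp. 698–711 (1996).

[2] **M. Bergounioux and F. Tröltzsch**, *Optimality conditions and generalized bang-bang principle for a state-constrained semilinear parabolic problem*, Numerical Functional Analysis and Optimization, Vol 17, pp. 517–536 (1996).

[3] **E. Casas**, *Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations*, SIAM Journal on Control and Optimization, Vol 35, pp. 1297–1327 (1997).

[4] **E. Casas, K. Chrysafinos and M. Mateos**, *Optimal control of a class of reaction-diffusion systems with pointwise state constraints*, arXiv:2610.08114 (2026).

[5] **H.O. Fattorini**, *Time-optimal control of solutions of operational differential equations*, SIAM Journal on Control, Vol 2, pp. 54–59 (1964).

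[6] **D. Gilbarg and N.S. Trudinger**, *Elliptic partial differential equations of second order*, second edition, Springer-Verlag, Berlin (1983).

[7] **O.A. Ladyženskaja, V.A. Solonnikov and N.N. Ural'ceva**, *Linear and quasilinear equations of parabolic type*, American Mathematical Society, Providence (1968).

[8] **P.D. Lax**, *A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations*, Communications on Pure and Applied Mathematics, Vol 9, pp. 747–766 (1956).

[9] **D.G. Luenberger**, *Optimization by vector space methods*, Wiley, New York (1969).

[10] **V.J. Mizel and T.I. Seidman**, *An abstract bang-bang principle and time-optimal boundary control of the heat equation*, SIAM Journal on Control and Optimization, Vol 35, pp. 1204–1216 (1997).

[11] **F. Tröltzsch**, *On some parabolic boundary control problems with constraints on the control and functional-constraints on the state*, Zeitschrift für Analysis und ihre Anwendungen, Vol 1, n° 4, pp. 1–13 (1982).

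[12] **F. Tröltzsch**, *Optimality conditions for parabolic control problems and applications*, Teubner, Leipzig (1984).

[13] **J. Zowe and S. Kurcyusz**, *Regularity and stability for the mathematical programming problem in Banach spaces*, Applied Mathematics and Optimization, Vol 5, pp. 49–62 (1979).
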